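# Quadratic and nearly quadratic lower bounds for exact linear programming reformulations of the weighted clustered lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Liu, Sun and Toh used sorting to reduce the cost of the clustered lasso regularizer from $O(n^2)$ to $O(n\log n)$, and noted that their formula fails for nonuniform weights. With a sorting network, their formula becomes an exact linear programming (LP) reformulation with $O(n\log n)$ inequalities. We determine how much of this saving can survive reweighting.

For product weights $w_{ij}=a_ia_j$, the regularizer can still be evaluated by sorting. Nevertheless, for explicit integers $a_i$ with $O(n\log n)$ bits, every exact LP reformulation needs $\Omega(n^2/\log n)$ inequalities. The same bound holds for the completion time polytope of single-machine scheduling with these processing times. If the $a_i$ take $d\le n/2$ distinct values, the worst-case size is $nd$ up to logarithmic factors.

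For general weights we remove the logarithm. Every graph with $\nu$ edges carries explicit, doubly exponentially decaying weights that require $\nu/16$ inequalities. The standard reformulation with one variable per pair is therefore optimal in the worst case, up to a constant factor.

## 1 Introduction

This paper concerns the weighted clustered lasso problem

$$
\min_{x\in\mathbb R^n}\Big\{\tfrac12\|Ax-b\|^2+p_W(x)\Big\},
\tag{1}
$$

where

$$
p_W(x)=\beta\|x\|_1+\rho\,g_W(x),\qquad g_W(x)=\sum_{i<j}w_{ij}|x_i-x_j|,
$$

with $\beta\ge0$, $\rho>0$ and $w_{ij}=w_{ji}\ge0$. Both uniform and nonuniform weights appear in the work of She [13].

For uniform weights, Lin, Liu, Sun and Toh [11, Proposition 1] expressed $g_W$ as a linear function of the sorted vector. This gave them an $O(n\log n)$ proximal mapping and freed them from reformulations with a new variable for every pair. Their Remark 1 points out that the identity does not extend to nonuniform weights. We ask whether some other reformulation, with arbitrary auxiliary variables, could give a comparable saving.

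An *LP reformulation of size $r$* of a function $\varphi:\mathbb R^n\to\mathbb R$ is an identity

$$
\varphi(x)=\min_z\big\{\langle c,\xi\rangle+c_0 \ \big|\ \xi=(x,z),\ E\xi=e,\ F\xi\le f\big\}\qquad\forall x\in\mathbb R^n,
\tag{2}
$$

in which $F$ has $r$ rows. The numbers of variables and equations are unrestricted, and the coefficients are arbitrary reals. We write $\operatorname{lp}(\varphi)$ for the smallest size. Substituting (2) for $p_W$ turns (1) into a quadratic program with $r$ inequalities.

One variable per pair gives $\operatorname{lp}(g_W)\le n(n-1)$. For uniform weights, Goemans' work on the permutahedron [9] gives the optimal order $n\log n$.

Product weights $w_{ij}=a_ia_j$ are the closest relatives of uniform weights: feature $i$ is counted with multiplicity $a_i$. They correspond to the *completion time polytope* $P_{\rm ct}(a)$, the convex hull of the completion time vectors of $n$ jobs with processing times $a_i$, scheduled on one machine without idle time [12]. Its extension complexity $\operatorname{xc}(P_{\rm ct}(a))$ is the smallest number of inequalities in a polyhedron that maps affinely onto it. A formulation attributed to Wolsey has $n(n-1)$ inequalities; see [5, 10].

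The best published lower bound that we know, for product weights or for general weights, is $\Omega(n\log n)$, from Goemans' face count. Aprile et al. [2] obtained the same order for the related stable set polytopes of bipartite graphs. Two standard methods face obstacles here:

- All positive weights give slack matrices with the same zero pattern. For these weights, rectangle covering bounds [8] cannot exceed $O(n\log n)$.
- Brugger [5], in the closest earlier work, showed that the hyperplane separation bound is trivial for the canonical slack matrices of completion time polytopes and graphic zonotopes.

We use the orders of magnitude of the entries. The idea of bounding nonnegative rank in this way comes from Shitov's tropical method [14]. Our arguments are finite and need no results from tropical geometry.

We prove the following.

1. **A bound for product weights** (Theorem 1). Suppose that, after the $h$ largest $a_i$ are removed, there remain $L$ values whose successive ratios are at least $n^5$. Then $\operatorname{lp}(p_W)$ and $\operatorname{xc}(P_{\rm ct}(a))$ are at least $hL/(2\log(hL+1))$. This gives $\Omega(n^2/\log n)$ for $a_i=n^{5(n-i)}$, and $\Omega(n^2/\log^2n)$ already for $a_i=2^{n-i}$.

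2. **A nearly matching construction** (Theorem 2). If the $a_i$ take $d$ distinct values, then $O(nd\log n)$ inequalities suffice. For every $d\le n/2$, some such vector needs $nd/(8\log n)$.

3. **The exact order for general weights** (Theorem 3). On every graph with $\nu$ edges, the largest value of $\operatorname{lp}(g_W)$ over positive edge weights lies between $\nu/16$ and $2\nu$. In particular, the worst case on $n$ features is $\Theta(n^2)$. The weights used for this bound decay doubly exponentially.

Section 2 reduces the question to the factorization of one matrix. Section 3 treats product weights, Section 4 treats general weights, and Section 5 states what remains open.

**Notation.** We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. Logarithms have base 2. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$, and $x^\downarrow$ is the nonincreasing rearrangement of $x$. An *order* $\pi$ is a listing of $[n]$, and $i\prec_\pi j$ means that $i$ is listed before $j$. The nonnegative rank $\operatorname{rank}_+M$ is the smallest number of nonnegative rank-one matrices with sum $M$.

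## 2 The weighted regularizer and its slack matrix

### 2.1 The sorting formula for product weights

We first record that product weights retain the algorithmic benefit of sorting. The next proposition is the weighted form of [11, Propositions 1 and 2]. Such weights were studied by Chiquet, Gutierrez and Rigaill [6], and we claim no novelty for it.

Let $\mathcal D=\{x\mid x_1\ge\dots\ge x_n\}$.

**Proposition 1.** *Let $w_{ij}=a_ia_j$ with all $a_i>0$, and put $\omega_i=\sum_{j>i}a_j-\sum_{j<i}a_j$. Then*

$$
g_W(x)=\sum_i a_i\omega_ix_i\qquad\forall x\in\mathcal D.
\tag{3}
$$

*For $y\in\mathcal D$, the minimizer of $\frac12\sum_i a_i(x_i-y_i)^2+\rho g_W(x)$ is the projection of $y-\rho\omega$ onto $\mathcal D$ in the norm $(\sum_i a_ix_i^2)^{1/2}$.*

*Proof.* On $\mathcal D$ we may drop the absolute values, and collecting terms gives (3).

At the minimizer $x$, we have $y_i=x_i+\rho\sum_j a_js_{ij}$ for some $s_{ij}\in[-1,1]$, with $s_{ij}=\operatorname{sign}(x_i-x_j)$ whenever $x_i\ne x_j$. Suppose that $x_i<x_k$. For each $j$, either $s_{ij}=-1$ or $s_{kj}=1$, so $s_{ij}\le s_{kj}$. Hence $y_i<y_k$.

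Thus $y\in\mathcal D$ implies $x\in\mathcal D$. Substituting (3) and completing the square proves the second claim. ∎

After relabeling the features in sorted order, we can therefore evaluate $g_W$ in $O(n\log n)$ arithmetic operations. Its proximal mapping in this diagonal metric has the same cost, by the pool-adjacent-violators algorithm [4].

### 2.2 The factorization induced by a reformulation

For an order $\pi$ and a set $S\subseteq[n]$, call $(i,j)$ an *inversion* if $i\prec_\pi j$, $i\notin S$ and $j\in S$. Define

$$
M_W(\pi,S)=\sum_{(i,j)\text{ an inversion}}w_{ij}.
$$

This entry is zero whenever $S$ is an initial segment of $\pi$.

The following is the easy direction of Yannakakis' factorization theorem [15], in the form we need.

**Proposition 2.** *For all $\beta\ge0$ and $\rho>0$, we have $\operatorname{lp}(p_W)\ge\operatorname{rank}_+M_W$. If $w_{ij}=a_ia_j$ with all $a_i>0$, then also $\operatorname{xc}(P_{\rm ct}(a))\ge\operatorname{rank}_+M_W$.*

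*Proof.* Take a reformulation (2) of $p_W$ of size $r$. For each order $\pi$, the linear function

$$
\lambda_\pi(x)=\beta\sum_i x_i+\rho\sum_{i\prec_\pi j}w_{ij}(x_i-x_j)
$$

satisfies $\lambda_\pi\le p_W$, with equality at $0$. Moreover,

$$
p_W(\mathbf 1_S)-\lambda_\pi(\mathbf 1_S)=2\rho\,M_W(\pi,S).
$$

The minimum of $\langle c,\xi\rangle+c_0-\lambda_\pi(x)$ over all feasible $\xi=(x,z)$ is zero. By LP duality, there is $u(\pi)\in\mathbb R^r_+$ such that

$$
\langle c,\xi\rangle+c_0-\lambda_\pi(x)=\langle u(\pi),f-F\xi\rangle
\qquad\text{whenever }E\xi=e.
$$

Let $\xi^S$ attain the minimum in (2) at $x=\mathbf 1_S$, and put $v(S)=(f-F\xi^S)/(2\rho)\in\mathbb R^r_+$. Then $M_W(\pi,S)=\langle u(\pi),v(S)\rangle$.

For the second claim, $P_{\rm ct}(a)$ is the convex hull of the vectors $C^\pi$ given by $C^\pi_j=a_j+\sum_{i\prec_\pi j}a_i$. For every $S$,

$$
\sum_{j\in S}a_jC_j^\pi-\sum_{i,j\in S,\ i\le j}a_ia_j=M_W(\pi,S).
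$$

The left side defines an affine function with minimum zero on $P_{\rm ct}(a)$. In any extended formulation, LP duality writes this function as a nonnegative combination of the slacks of the inequalities. Evaluating the slacks at a fixed preimage of each $C^\pi$ gives the factorization. ∎

**Remark 1.** A convex quadratic objective does not reduce the size. Suppose that (2) represents $p_W$ after $\frac12\langle\xi,Q\xi\rangle$, with $Q\succeq0$, is added to its objective. Put

$$
\mathcal K=\{\xi\mid E\xi=0,\ Q\xi=0,\ F\xi\le0\}.
$$

A feasible convex quadratic program is bounded below exactly when its linear term is nonnegative on all feasible recession directions in the kernel of its Hessian [7]. Since $p_W$ is positively homogeneous, it follows that $\langle y,\cdot\rangle\le p_W$ exactly when $\langle y,x\rangle\le\langle c,\xi\rangle$ on $\mathcal K$.

The polyhedral sublinear function $x\mapsto\inf\{\langle c,\xi\rangle\mid\xi=(x,z)\in\mathcal K\}$ thus has the same linear minorants as $p_W$, and so equals $p_W$. This is an LP reformulation of the same size.

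We now write $M=M_W$ and consider a nonnegative factorization

$$
M(\pi,S)=\sum_{k=1}^r u_k(\pi)v_k(S).
\tag{4}
$$

We say that term $k$ *serves* a positive entry $(\pi,S)$ if $u_k(\pi)v_k(S)\ge M(\pi,S)/r$. Every positive entry is served by some term. The next lemma is a quantitative version of the usual fooling set condition.

**Lemma 1.** *If one term serves both $(\pi,S)$ and $(\pi',S')$, then*

$$
M(\pi,S)\,M(\pi',S')\le r^2\,M(\pi,S')\,M(\pi',S).
$$

*Proof.* The left side is at most $r^2u_k(\pi)v_k(S)u_k(\pi')v_k(S')$. By (4), $u_k(\pi)v_k(S')\le M(\pi,S')$ and $u_k(\pi')v_k(S)\le M(\pi',S)$. ∎

## 3 A nearly quadratic lower bound for product weights

In this section $w_{ij}=a_ia_j$, with $a_1\ge\dots\ge a_n>0$.

### 3.1 A family of orders and sets

Let $h,L\ge1$, and suppose that there are indices

$$
h<j_1<\dots<j_L\le n
\qquad\text{with}\qquad
a_{j_{\ell+1}}\le n^{-5}a_{j_\ell}\quad(1\le\ell<L).
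\tag{5}
$$

Put $q_\ell=a_{j_\ell}$ and $\eta=2n^{-4}$. For $X\subseteq[L]$, write $j(X)=\{j_\ell\mid\ell\in X\}$.

For $t\in[h]$ and $X\subseteq[L]$, define

$$
S(t,X)=\{1,\dots,t-1\}\cup j(X).
$$

For $\ell\in X$, let $\pi(t,X,\ell)$ be the order

$$
1,\dots,t-1;\quad j(X\setminus\{\ell\});\quad t;\quad j_\ell;\quad t+1,\dots,h;\quad j([L]\setminus X);\quad\text{all other features}.
$$

Each block is listed by increasing index.

The next lemma shows that, in this row of $M$, the selected features lighter than $j_\ell$ can be added or removed at negligible cost.

**Lemma 2.** *Let $\pi=\pi(t,X,\ell)$.*

*(a) $M(\pi,S(t,X))=a_tq_\ell$.*

*(b) $M(\pi,S(t',X))=0$ for $t<t'\le h$.*

*(c) If $X'$ agrees with $X$ on $\{1,\dots,\ell-1\}$, then*

$$
M(\pi,S(t,X'))\le
\begin{cases}
\eta\,a_tq_\ell,&\ell\notin X',\\
(1+\eta)\,a_tq_\ell,&\ell\in X'.
\end{cases}
$$

*Proof.* The only inversion of $S(t,X)$ is $(t,j_\ell)$, which gives (a). The sets in (b) are initial segments of $\pi$.

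For (c), the features $1,\dots,t-1$ come first in $\pi$ and belong to $S(t,X')$. They therefore occur in no inversion. Every other feature $i$ has $a_i\le a_t$. The inversions that involve some $j_s$ with $s>\ell$ thus have total weight at most

$$
na_t\sum_{s>\ell}q_s\le na_t\cdot2n^{-5}q_\ell=\eta\,a_tq_\ell.
$$

Now disregard these features $j_s$. If $\ell\notin X'$, then $S(t,X')$ agrees on all remaining features with the initial segment $S(t,X\setminus\{\ell\})$, so there is no further inversion. If $\ell\in X'$, it agrees with $S(t,X)$, and the only further inversion is $(t,j_\ell)$. ∎

### 3.2 The number of entries served by one term

**Theorem 1.** *Let $w_{ij}=a_ia_j$, where $a_1\ge\dots\ge a_n>0$ satisfy (5). Then*

$$
\operatorname{rank}_+M_W\ \ge\ \frac{hL}{2\log(hL+1)}.
$$

*The same bound holds for $\operatorname{xc}(P_{\rm ct}(a))$, and for $\operatorname{lp}(p_W)$ with any $\beta\ge0$ and $\rho>0$.*

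*Proof.* By Proposition 2, it suffices to bound $r$ in (4). We may assume $r<hL$, since otherwise the bound holds. As $h+L\le n$, we have $r<n^2/4$, and therefore

$$
r^2\eta(1+\eta)<1.
\tag{6}
$$

There are $hL2^{L-1}$ triples $(t,X,\ell)$ with $t\in[h]$ and $\ell\in X\subseteq[L]$. We say that a term serves such a triple if it serves the entry $(\pi(t,X,\ell),S(t,X))$. By Lemma 2(a), every triple is served. Fix one term.

*Step 1: each set $X$ has at most one value of $t$.* Suppose that the term serves $(t,X,\ell)$ and $(t',X,\ell')$ with $t<t'$. Both entries are positive, whereas

$$
M(\pi(t,X,\ell),S(t',X))=0
$$

by Lemma 2(b). This contradicts Lemma 1.

Let $J(X)\subseteq X$ be the set of $\ell$ for which the term serves some triple $(t,X,\ell)$. When $J(X)\ne\emptyset$, denote the common value of $t$ by $t(X)$. The term serves exactly $\sum_X|J(X)|$ triples.

For $t\in[h]$ and $i\in[L]$, put

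$$
\mathcal F(t,i)=\{X\mid J(X)\ne\emptyset,\ t(X)=t,\ \min J(X)=i\}.
$$

*Step 2: the first difference between two members.* Let $X,X'\in\mathcal F(t,i)$ be distinct, and let $\ell$ be the smallest element of their symmetric difference. We claim that

$$
\ell\notin J(X)\cup J(X').
\tag{7}
$$

Suppose otherwise, and by symmetry let $\ell\in J(X)$. Then $\ell\in X\setminus X'$ and $\ell\ge i$. The sets $X$ and $X'$ agree below $\ell$, and hence below $i$. Two applications of Lemma 2(c) give

$$
M(\pi(t,X,\ell),S(t,X'))\le\eta\,a_tq_\ell,
\qquad
M(\pi(t,X',i),S(t,X))\le(1+\eta)\,a_tq_i.
$$

The term serves both $(t,X,\ell)$ and $(t,X',i)$. Lemma 1 and Lemma 2(a) now yield

$$
a_t^2q_\ell q_i\le r^2\eta(1+\eta)\,a_t^2q_\ell q_i,
$$

contrary to (6). This proves (7).

*Step 3: packing subcubes.* Associate with $X$ the subcube

$$
\mathcal C(X)=\{X\setminus Z\mid Z\subseteq J(X)\},
$$

which has $2^{|J(X)|}$ members. For distinct $X,X'\in\mathcal F(t,i)$, the coordinate $\ell$ in (7) is constant on each of $\mathcal C(X)$ and $\mathcal C(X')$, with opposite values. The two subcubes are thus disjoint, and

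$$
\sum_{X\in\mathcal F(t,i)}2^{|J(X)|}\le2^L.
$$

Summing over the $hL$ families and adding the sets with $J(X)=\emptyset$, we obtain

$$
2^{-L}\sum_{X\subseteq[L]}2^{|J(X)|}\le hL+1.
$$

By Jensen's inequality, $\sum_X|J(X)|\le2^L\log(hL+1)$.

This bound holds for each of the $r$ terms. Hence $hL2^{L-1}\le r2^L\log(hL+1)$, as required. ∎

Geometric sequences give explicit examples.

**Corollary 1.** *Let $a_i=\theta^{n-i}$ with $\theta>1$, and put $s=\lceil5\log n/\log\theta\rceil$. Then*

$$
\min\{\operatorname{lp}(p_W),\ \operatorname{xc}(P_{\rm ct}(a))\}\ \ge\ \frac{\lfloor n^2/4\rfloor}{4s\log n}.
$$

*The right side is $\Omega(n^2/\log n)$ for $\theta=n^5$, and $\Omega(n^2/\log^2n)$ for $\theta=2$.*

*Proof.* Take $h=\lfloor n/2\rfloor$, $L=\lceil(n-h)/s\rceil$ and $j_\ell=h+1+(\ell-1)s$. Then (5) holds, $hL\ge\lfloor n^2/4\rfloor/s$, and $hL+1\le n^2$. Apply Theorem 1. ∎

For $\theta=n^5$, the $a_i$ are integers with $O(n\log n)$ bits. Wolsey's formulation is then optimal within a factor $O(\log n)$. By Proposition 1, the same instances can be evaluated with a single sort, so a fast sorting formula does not imply a small LP reformulation.

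### 3.3 A reformulation for few distinct values

We next show that the dependence on $hL$ in Theorem 1 is correct up to logarithmic factors. The tool is Goemans' relaxation of a sorting network [9]; see also [10].

**Lemma 3.** *For each $N$ there is a set $\Sigma_N\subseteq\mathbb R^N\times\mathbb R^N$, the projection of a polyhedron with $O(N\log(2N))$ inequalities, with these properties:*

*(a) $(x,x^\downarrow)\in\Sigma_N$ for every $x$.*

*(b) If $(x,y)\in\Sigma_N$, then $y$ is nonincreasing and $x$ is a convex combination of permutations of $y$.*

*Proof.* Take a sorting network with $O(N\log(2N))$ comparators [1], with input $x$ and output $y$. For a comparator with inputs $\alpha,\alpha'$ and outputs $\gamma,\gamma'$, impose

$$
\gamma+\gamma'=\alpha+\alpha',\qquad\gamma\ge\alpha,\qquad\gamma\ge\alpha'.
$$

Also impose $y_1\ge\dots\ge y_N$. Running the network gives (a). In any feasible solution, $(\alpha,\alpha')$ lies on the segment between $(\gamma,\gamma')$ and $(\gamma',\gamma)$. Induction over the comparators gives (b). ∎

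Let $g$ denote the uniformly weighted sum of pairwise distances, in any dimension. For $y\in\mathbb R^N$, put $\Lambda(y)=\sum_k(N-2k+1)y_k$. The identity of [11], which is (3) with all $a_i=1$, states that $g=\Lambda$ on nonincreasing vectors. Since $g$ is convex and permutation invariant, Lemma 3 gives

$$
g(x)=\min\{\Lambda(y)\mid(x,y)\in\Sigma_N\}.
\tag{8}
$$

**Theorem 2.** *If $w_{ij}=a_ia_j$ and the positive numbers $a_i$ take $d$ distinct values, then $\operatorname{lp}(p_W)=O(nd\log n)$. For every $1\le d\le n/2$, there is such a vector $a$ with $\operatorname{lp}(p_W)\ge nd/(8\log n)$.*

*Proof.* Let the values be $\alpha_1,\dots,\alpha_d$, with multiplicities $n_1,\dots,n_d$. Split a vector $y$ into the corresponding blocks $y^1,\dots,y^d$. Then

$$
g_W(y)=\sum_s\alpha_s^2\,g(y^s)+\sum_{s<t}\alpha_s\alpha_t\big[g(y^s,y^t)-g(y^s)-g(y^t)\big].
\tag{9}
$$

Impose $(x^s,y^s)\in\Sigma_{n_s}$ for each $s$. The function $g_W$ is convex and invariant under permutations within blocks. Hence $g_W(y)\ge g_W(x)$ for all feasible $y$, with equality when each $y^s=(x^s)^\downarrow$.

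Under these constraints, each $g(y^s)$ in (9) equals the linear function $\Lambda(y^s)$. The remaining terms $g(y^s,y^t)$ have positive coefficients, so we may replace them by (8). Since $\sum_{s<t}(n_s+n_t)=(d-1)n$, the resulting program has $O(nd\log n)$ inequalities. The term $\beta\|x\|_1$ needs at most $2n$ more.

For the lower bound, take $h=n-d$ and $L=d$. Set $a_{h+\ell}=n^{5(d-\ell)}$ for $\ell\in[d]$, and $a_i=a_{h+1}$ for $i\le h$. Theorem 1 gives

$$
\operatorname{lp}(p_W)\ge\frac{(n-d)d}{4\log n}\ge\frac{nd}{8\log n}.\qquad∎
$$

**Remark 2.** For integer product weights, large numbers are necessary for a strong lower bound. Suppose that the $a_i$ are positive integers below $2^B$. Replace feature $i$ by one copy of multiplicity $2^s$ for each nonzero binary digit $s$ of $a_i$, and constrain its copies to equal $x_i$. This preserves $g_W$ and produces at most $nB$ features with at most $B$ distinct multiplicities. Theorem 2 then gives $\operatorname{lp}(p_W)=O(nB^2\log(nB))$.

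## 4 A tight lower bound for general weights

When the weights can be chosen independently, every edge can have its own scale. We separate the scales so widely that, in any term serving an entry, one of the two factors identifies the edge.

Let $G$ be a simple graph on $[n]$ with $\nu\ge1$ edges. Choose a partition $[n]=U\cup U'$ that maximizes the number $\kappa$ of crossing edges, so that $\kappa\ge\nu/2$. Number the edges $e_1,\dots,e_\nu$ with the crossing edges first. Give $e_s$ the weight

$$
w_s=(2\nu)^{-3^s},
\tag{10}
$$

and give nonedges weight zero.

For $T\subseteq[n]$, let $\pi_T$ list the four blocks

$$
T\cap U';\qquad T\cap U;\qquad U'\setminus T;\qquad U\setminus T,
$$

each by increasing index. Call $(T,s)$ *admissible* if $e_s=\{i,j\}$ with $i\in T\cap U$ and $j\in U'\setminus T$. In that case put

$$
S_{T,s}=(T\setminus\{i\})\cup\{j\}.
$$

There are $\kappa2^{n-2}$ admissible pairs.

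**Lemma 4.** *All entries of $M_W$ are at most $1$. For every admissible pair,*

$$
w_s\le M_W(\pi_T,S_{T,s})\le2w_s.
$$

*Proof.* The sum of all weights is at most $\nu w_1<1$, which proves the first claim.

Since $T$ is an initial segment of $\pi_T$, every inversion of $S_{T,s}$ involves $i$ or $j$. One of them is $(i,j)$, with weight $w_s$. Any other has one of two forms:

- $(i,j')$, where $j'\in T$ follows $i$. Then $j'\in U$.
- $(i',j)$, where $i'\notin T$ precedes $j$. Then $i'\in U'$.

Thus no other inversion crosses the partition. The noncrossing edges have total weight at most $\nu w_\kappa^3\le w_\kappa\le w_s$. ∎

**Theorem 3.** *For the weights (10), and for all $\beta\ge0$ and $\rho>0$,*

$$
\operatorname{lp}(p_W)\ge\operatorname{rank}_+M_W\ge\frac{\kappa}{8}\ge\frac{\nu}{16}.
$$

*For all nonnegative weights supported on $G$, we have $\operatorname{lp}(g_W)\le2\nu$. In particular, over positive weights on all pairs,*

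$$
\frac{\lfloor n^2/4\rfloor}{8}\le\max_W\operatorname{lp}(g_W)\le n(n-1).
$$

*Proof.* For the upper bound, minimize $\sum w_{ij}z_{ij}$ subject to $z_{ij}\ge\pm(x_i-x_j)$ on each edge.

For the lower bound, take a factorization (4) with no zero term. We may assume $r\le\nu$. By Lemma 4, $(\max u_k)(\max v_k)\le1$ for each $k$. After rescaling the two factors, we therefore have $u_k\le1$ and $v_k\le1$ everywhere.

Suppose that term $k$ serves the entry of an admissible pair $(T,s)$. Lemma 4 gives

$$
w_s/r\le u_k(\pi_T)\,v_k(S_{T,s})\le2w_s.
$$

Both factors are at most $1$, so

$$
\min\{u_k(\pi_T),\,v_k(S_{T,s})\}\in I_s:=\big[w_s/r,\ \sqrt{2w_s}\,\big].
$$

The intervals $I_s$ are pairwise disjoint, because

$$
\sqrt{2w_{s+1}}=w_s\sqrt{2w_s}\le\frac{w_s}{2\nu^{3/2}}<\frac{w_s}{r}.
$$

For each $T$, at most one index $s$ satisfies $u_k(\pi_T)\in I_s$. This accounts for at most $2^n$ admissible pairs.

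For each $S$, at most one index $s$ satisfies $v_k(S)\in I_s$. The equation $S=S_{T,s}$ then determines $T$. This accounts for at most $2^n$ further pairs.

Each term thus serves at most $2^{n+1}$ of the $\kappa2^{n-2}$ admissible pairs, and $r\ge\kappa/8$. Proposition 2 transfers the bound to $\operatorname{lp}(p_W)$, including the case $p_W=g_W$. For the complete graph, $\kappa=\lfloor n^2/4\rfloor$. ∎

## 5 Conclusion

We have determined how far the saving behind the sorting formula of [11] extends to exact LP reformulations with nonuniform weights. Product weights with $d\le n/2$ distinct multiplicities need $nd$ inequalities in the worst case, up to logarithmic factors. Unrestricted product weights can need $\Omega(n^2/\log n)$, which also determines the worst-case extension complexity of the completion time polytope within a logarithmic factor. For general weights, the worst case is $\Theta(n^2)$.

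These lower bounds use exactness and widely spread weights. If a relative error $\varepsilon$ in the regularizer is allowed, graph sparsification [3] gives $O(n/\varepsilon^2)$ inequalities for all weights. Our proofs do not cover second-order cone or semidefinite reformulations. We also leave open whether the logarithm in Corollary 1 can be removed, and whether the constant-factor bound of Theorem 3 holds for weights of polynomial bit length.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, *Sorting in $c\log n$ parallel steps*, Combinatorica 3 (1983).

[2] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia, *Extension complexity of stable set polytopes of bipartite graphs*, arXiv:1702.08741.

[3] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).

[4] M. J. Best and N. Chakravarti, *Active set algorithms for isotonic regression; a unifying framework*, Math. Program. 47 (1990).

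[5] M. Brugger, *Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes*, arXiv:1911.01541.

[6] J. Chiquet, P. Gutierrez and G. Rigaill, *Fast tree inference with weighted fusion penalties*, arXiv:1407.5915.

[7] B. C. Eaves, *On quadratic programming*, Management Sci. 17 (1971).

[8] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, *Combinatorial bounds on nonnegative rank and extended formulations*, Discrete Math. 313 (2013).

[9] M. X. Goemans, *Smallest compact formulation for the permutahedron*, Math. Program. 153 (2015).

[10] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, Proceedings of IPCO (2011).

[11] M. Lin, Y.-J. Liu, D. Sun and K.-C. Toh, *Efficient sparse semismooth Newton methods for the clustered lasso problem*, arXiv:1808.07181.

[12] M. Queyranne, *Structure of a simple scheduling polyhedron*, Math. Program. 58 (1993).

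[13] Y. She, *Sparse regression with exact clustering*, Electron. J. Stat. 4 (2010).

[14] Y. Shitov, *Tropical lower bounds for extended formulations*, Math. Program. 153 (2015).

[15] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. 43 (1991).
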